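# The sharp necessary regularity of the Tikhonov parameter for strong solutions of monotone evolution equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the inclusion $-\dot u(t)\in A(u(t))+\varepsilon(t)u(t)$, bounded variation of $\varepsilon$ is the classical hypothesis that yields strong solutions and controls their velocity. We determine how much of this regularity is indispensable. Suppose that a bounded measurable $\varepsilon\ge0$ gives a strong solution for every maximal monotone operator with a zero, on every Hilbert space, and for every initial point in its domain. Then $\int_I|\varepsilon(t+h)-\varepsilon(t)|^{6/5}dt=O(h)$ on each compact interval $I$. The same estimate, on all sufficiently late intervals, is necessary for all strong solutions to have bounded velocity. The exponent is optimal: we construct a parameter that violates the estimate on every interval for every exponent below $6/5$, although all its trajectories are strong solutions and converge strongly to the least-norm zero with velocity $O(1/t)$.

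*Keywords:* Maximal monotone operators; Tikhonov regularization; Strong solutions; Bounded variation

## 1. Introduction

This paper concerns the regularity that must be asked of the parameter in

$$-\dot u(t)\in A(u(t))+\varepsilon(t)u(t),\qquad u(0)=x_0. \tag{D}$$

We always assume that $A$ is maximal monotone on a real Hilbert space $\mathcal H$, that $S=A^{-1}(0)\neq\emptyset$, that $x_0\in\operatorname{dom}A$, and that $\varepsilon\ge0$ is bounded and measurable. We write $x^*$ and $A^0x$ for the least-norm elements of $S$ and $A(x)$, and set $E(t)=\int_0^t\varepsilon$. A *strong solution* is locally absolutely continuous and satisfies (D) almost everywhere.

Suppose that $\varepsilon(t)\to0$ and $E(t)\to\infty$. Reich [8] proved that $u(t)\to x^*$ when $\varepsilon$ is non-increasing. Cominetti, Peypouquet and Sorin [4, Theorem 9] extended this to parameters of bounded variation. They assume that a strong solution exists, and their main step is to prove $\dot u(t)\to0$ [4, Lemma 8]. Rates for the residual and the velocity were later obtained for differentiable parameters by Suh, Park and Ryu [10] and by Boţ and Nguyen [2].

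Existence of strong solutions is automatic for subdifferentials and in finite dimension. For an arbitrary operator, the classical sufficient condition is again bounded variation, by the theory of Kato and Brézis [3,7]. Without it one has the weak solutions of Bénilan and Brézis [1].

We ask how far bounded variation can be relaxed if strong solutions and the conclusion $\dot u(t)\to0$ are to survive for all operators. Given a non-degenerate compact interval $I$ and $p\ge1$, let $V_p(I)$ consist of the bounded measurable functions $g$ such that

$$\sup_{h>0}\ \frac1h\int_{I\cap(I-h)}|g(t+h)-g(t)|^p\,dt<\infty .$$

Up to null sets, $V_1$ is bounded variation. The classes increase with $p$, and $V_p$ contains the functions of finite $p$-variation. For $p>1$ it consists of the bounded functions in the Besov space $B^{1/p}_{p,\infty}$.

On this scale the answer is $p=6/5$. In Section 2 we construct a parameter that belongs to no $V_p(I)$ with $p<6/5$, for which every trajectory is strong and tends to $x^*$ with velocity $O(1/t)$ (Theorem 2). Section 3 builds orbits with prescribed coordinates. In Section 4 we use them to show that *every* parameter outside $V_{6/5}([0,T])$ admits an operator for which (D) has no strong solution. If the condition fails on arbitrarily late intervals, there is also an operator with a strong solution of unbounded velocity (Theorem 7). This obstruction is nonlinear: for affine operators, no class $V_p$ with $p<2$ is necessary (Proposition 8). We know of no earlier necessary condition of this kind.

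The necessary condition concerns strong solvability and velocity. The mere convergence of weak solutions is unaffected by integrable changes of $\varepsilon$ (see the remark in [4, Section 4.1]), so it imposes no local regularity. Also, no class $V_p$ with $p>1$ is sufficient for strong solvability (Proposition 8).

## 2. Tikhonov dynamics with a parameter of unbounded variation

The letters $C,c$ denote positive absolute constants that may change from line to line.

We recall some facts from [3, Chapter III]. A weak solution of $\dot u+Au\ni f$ is a locally uniform limit of strong solutions whose right-hand sides tend to $f$ in $L^1_{\rm loc}$. It exists for each $f\in L^1_{\rm loc}$ and each initial point in $\operatorname{dom}A$, and it is strong whenever it is locally absolutely continuous. Two weak solutions satisfy

$$|u(t)-\tilde u(t)|\le|u(0)-\tilde u(0)|+\int_0^t|f-\tilde f|. \tag{1}$$

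By a fixed point argument, (D) has a unique weak solution $u$. Comparison with a constant solution gives

$$\limsup_{h\to0^+}\frac{|u(t+h)-u(t)|}{h}\le|A^0u(t)|+\|\varepsilon\|_\infty|u(t)|\qquad\text{if }u(t)\in\operatorname{dom}A. \tag{2}$$

Thus $u$ is locally Lipschitz if $A$ has bounded range, in which case $\operatorname{dom}A=\mathcal H$. It is also locally Lipschitz if $\varepsilon$ has locally bounded variation: apply (1) to $u$ and $u(\cdot+h)$, then use Gronwall's inequality. Finally, monotonicity shows that strong solutions satisfy

$$|u(t)-\bar x|\le\max\{|x_0-\bar x|,|\bar x|\}\qquad(\bar x\in S). \tag{3}$$

Our parameter uses the quadratic phases of Hardy and Littlewood [6]. Fix a nonzero $\varphi\in C_c^\infty(0,\frac12)$ with $0\le\varphi\le1$. For an integer $L\ge2$ put

$$\xi_n=\cos(\pi\sqrt2\,n^2),\qquad \omega_L(t)=\sum_{n=0}^{L^3-1}\xi_n\,\varphi(L^3t-n).$$

Let $d_k$ be the distance from $k\sqrt2$ to $\mathbb Z$. Since $d_k\ge1/(4k)$, the points $k\sqrt2$ with $0\le k\le L$ are $1/(4L)$-separated modulo $1$. Therefore

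$$\sum_{k=1}^Ld_k^{-1}\le CL\log L. \tag{4}$$

The variation of $\omega_L$ has order $L^3$. The next lemma uses Weyl differencing to save almost a factor $L^{1/2}$.

**Lemma 1.** *Let $u:[0,1]\to\mathcal H$ be Lipschitz with $|u|\le Z$ and $|\dot u|\le Z$. Let $B\ge1$, and suppose that for $0<h\le L^{-2}$ the function $|u(\cdot+h)-u|^2$ has variation at most $BZ^2L^{-4}$ on $[0,1-h]$. Then*

$$\Big|\int_0^t\dot\omega_L\,\langle u,\dot u\rangle\Big|\le CZ^2L^{5/2}\sqrt{B\log L}\qquad(0\le t\le1).$$

**Proof.** Put $N=L^3$ and split $\{0,\dots,N-1\}$ into $L^2$ blocks $Q$ of $L$ consecutive integers. Each block corresponds to a time interval of length $L^{-2}$. Set

$$v_n=\int_0^1\varphi'(r)\,\dot u\Big(\frac{n+r}N\Big)dr=-N\int_0^1\varphi''(r)\,u\Big(\frac{n+r}N\Big)dr,$$

so that $|v_n|\le CZ$. As $|\dot\omega_L|\le CL^3$, the block containing $t$ contributes at most $CLZ^2$ to the integral. Replacing the factor $u$ by its initial value on each complete block causes a total error of the same order. The integral is therefore bounded by

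$$CLZ^2+Z\sum_Q\Big|\sum_{n\in Q}\xi_nv_n\Big|. \tag{5}$$

Since $\int\varphi''=0$,

$$\langle v_{n+k},v_n\rangle=-\frac{N^2}2\iint\varphi''(r)\varphi''(r')\Big|u\Big(\frac{n+k+r'}N\Big)-u\Big(\frac{n+r}N\Big)\Big|^2dr\,dr'.$$

For $1\le k<L$ the time lag lies in $(0,L^{-2}]$. Hence the sequence $n\mapsto\langle v_{n+k},v_n\rangle$ has total variation at most $CBZ^2L^2$. Denote by $\operatorname{Var}_{Q,k}$ its variation over the indices with $n,n+k\in Q$.

Sums of $\cos(\pi\sqrt2(2kn+k^2))$ over consecutive values of $n$ are bounded by $1/d_k$. Adding the corresponding square with sines in place of cosines, and then summing by parts, we find

$$\Big|\sum_{n\in Q}\xi_nv_n\Big|^2\le\sum_{m,n\in Q}\cos\big(\pi\sqrt2(m^2-n^2)\big)\langle v_m,v_n\rangle\le CLZ^2+C\sum_{k=1}^{L-1}\frac{Z^2+\operatorname{Var}_{Q,k}}{d_k}.$$

By (4), the sum of these quantities over all blocks is at most $CBZ^2L^3\log L$. The Cauchy–Schwarz inequality in (5) finishes the proof. □

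**Theorem 2.** *There is a continuous $\varepsilon>0$, with $\varepsilon(t)\to0$ and $\int_0^\infty\varepsilon=\infty$, that has the following properties.*

(i) *For all $\mathcal H$, $A$ and $x_0$ as in Section 1, (D) has a strong solution. It converges strongly to $x^*$, and*
$$|\dot u(t)|+|A^0u(t)|\le C\,\frac{|x_0|+|x^*|+|A^0x_0|}{1+t}\qquad\text{for a.e. }t\ge0.$$

(ii) *For every non-degenerate compact interval $I\subset[0,\infty)$ and every $1\le p<6/5$, we have $\varepsilon\notin V_p(I)$.*

**Proof.** Let $L_1$ be a large integer, $L_{j+1}=2^{L_j}$, and $\eta_j=L_j^{-5/2}(\log L_j)^{-2}$. The constants below do not depend on $L_1$. Define

$$\varepsilon(t)=\frac2{1+t}+\sum_{i\ge0}2^{-i}\sum_{j\ge1}\eta_j\,\omega_{L_j}(t-i).$$

We may assume $\sum\eta_j\le\frac12$. Then $0<\varepsilon\le3$ and $|E(t)-2\log(1+t)|\le1$. The terms of index less than $j$, together with $2/(1+t)$, have Lipschitz constant at most $C\log L_j$. Consequently

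$$|\varepsilon(t+h)-\varepsilon(t)|\le CL_j^{-2}\log L_j\qquad(0<h\le L_j^{-2}). \tag{6}$$

These bounds remain valid when the sum over $j$ is truncated.

(i) Consider first a truncated parameter, so that $u$ is locally Lipschitz. Let $R=|x_0|+|x^*|+|A^0x_0|$, fix an integer $T\ge1$, and put

$$U=\operatorname*{ess\,sup}_{0\le t\le T}\,(1+t)|\dot u(t)|,\qquad Z=U+2R.$$

By (3), $|u|\le2R$. As in [4, Lemma 8], monotonicity shows that $D_h=|u(\cdot+h)-u|^2$ satisfies

$$\dot D_h(t)\le-[\varepsilon(t+h)+\varepsilon(t)]D_h(t)-[\varepsilon(t+h)-\varepsilon(t)]\big[|u(t+h)|^2-|u(t)|^2\big]. \tag{7}$$

We use this inequality twice. First, for an integer $0\le i<T$ and $h\le L_j^{-2}$, (6) and (7) bound the variation of $D_h$ on $[i,i+1-h]$ by

$$D_h(i)+2\int_i^{i+1-h}(\dot D_h)^+\le CZ^2L_j^{-4}\log L_j .$$

Lemma 1 applies with $B=C\log L_j$ and yields

$$\sum_j\eta_j\Big|\int_i^t\dot\omega_{L_j}(s-i)\langle u(s),\dot u(s)\rangle\,ds\Big|\le\frac{CZ^2}{\log L_1}\qquad(i\le t\le i+1). \tag{8}$$

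Second, multiply (7) by $h^{-2}e^{E(t)+E(t+h)}$, integrate, and let $h\to0^+$. In view of (2), this gives

$$e^{2E(t)}|\dot u(t)|^2\le9R^2-2\int_0^te^{2E}\,\dot\varepsilon\,\langle u,\dot u\rangle\qquad\text{a.e.}$$

The term $2/(1+t)$ of the parameter contributes at most $CRU(1+t)^2$ to the right-hand side. By (8) and the second mean value theorem, the other terms contribute at most

$$C\sum_{i\ge0}2^{-i}(i+2)^4\,\frac{Z^2}{\log L_1}.$$

It follows that

$$U^2\le C\Big(R^2+RU+\frac{(U+2R)^2}{\log L_1}\Big).$$

For a sufficiently large absolute value of $L_1$ we obtain $U\le CR$, independently of $T$ and of the truncation.

By (1) and Gronwall's inequality, the solutions for the truncated parameters converge locally uniformly to the weak solution of (D). That solution is therefore Lipschitz, hence strong, and $|\dot u(t)|\le CR/(1+t)$ a.e. Also $|A^0u|\le|\dot u|+\varepsilon|u|$ a.e. Finally, when $\varepsilon\to0$ and $E\to\infty$, a strong solution whose velocity tends to zero along a dense set converges strongly to $x^*$ [4, Proposition 6 and Lemma 7].

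(ii) We may assume $I\subset[i,i+1]$. The second difference of $\sqrt2n^2$ is $2\sqrt2\notin\mathbb Z$, so among any three consecutive indices one has $|\xi_n|\ge c$. Let $h_j=1/(2L_j^3)$. Since $\varphi$ vanishes on $[\frac12,1]$, the increment with step $h_j$ of the $j$th term has $L^1(I\cap(I-h_j))$ norm at least $c_I\eta_j$ for large $j$, where $c_I>0$. The remaining terms contribute $O(h_j\log L_j+\eta_{j+1})=o(\eta_j)$. Hölder's inequality gives

$$\int_{I\cap(I-h_j)}|\varepsilon(t+h_j)-\varepsilon(t)|^p\,dt\ge c_{I,p}\,h_j^{5p/6}\,|\log h_j|^{-2p}.$$

This is not $O(h_j)$ when $p<6/5$. □

## 3. Orbits with prescribed coordinates

Suppose that a $C^1$ curve $v$ has constant norm and that $(\partial_s+\partial_t)\langle v(s),v(t)\rangle\ge0$. Then the pairs $(v(t),-\dot v(t))$ form a monotone set, so $v$ is an orbit of a contraction semigroup. We show that two coordinates of such a curve can be prescribed, with speed controlled by an $L^6$ norm. The exponent $6/5$ will arise as the conjugate of $6$.

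Constructing the trajectory first and extending the operator afterwards is a familiar device. See [5] and, for a formulation through Gram matrices, [9].

Let $(\alpha_n)$ be a finite positive sequence. For an interval $I$ of indices write $\mu(I)=\sum_{k\in I}\alpha_k^6$. Put $\Theta(m,n)=|I|\,\mu(I)$, where $I$ is the interval with endpoints $m$ and $n$, both included.

**Lemma 3.** *For all $x_n\ge0$,*

$$\sum_{\Theta(m,n)\le\alpha_m\alpha_n}\alpha_m\alpha_nx_mx_n\le C\sum_nx_n^2 .$$

**Proof.** By symmetry and reflection, it is enough to estimate the sum over the pairs with $n\ge m$ and $\Theta(m,n)\le\alpha_m^2$. For fixed $m$, these $n$ form an interval $I_m$ that is empty or starts at $m$. Two applications of the Cauchy–Schwarz inequality reduce the claim to

$$\sum_{m:\,n\in I_m}\alpha_m^2\sum_{k\in I_m}\alpha_k^2\le C\qquad\text{for each }n. \tag{9}$$

Fix $n$ and write $j=n-m+1$, $r_j=\alpha_m^6$ and $s_j=r_1+\dots+r_j$. The condition $n\in I_m$ reads $js_j\le r_j^{1/3}$. When it holds, Hölder's inequality gives

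$$\sum_{k\in I_m}\alpha_k^2\le\big(|I_m|\mu(I_m)\big)^{2/3}\mu(I_m)^{-1/3}\le\alpha_m^{4/3}s_j^{-1/3}.$$

So the $j$th term of (9) is at most $r_j^{5/9}s_j^{-1/3}$.

The indices with $j^2s_j\le1$ form an initial segment $j\le j_0$, possibly empty. By Hölder's inequality they contribute at most

$$j_0^{4/9}\Big(\sum_{j\le j_0}r_js_j^{-3/5}\Big)^{5/9}\le C(j_0^2s_{j_0})^{2/9}\le C.$$

For the terms with $j\ge j_1=j_0+1$ we use $r_j^{-4/9}\le(js_j)^{-4/3}$. They contribute at most

$$j_1^{-4/3}\sum_{j\ge j_1}r_js_j^{-5/3}\le\tfrac52\,(j_1^2s_{j_1})^{-2/3}\le\tfrac52 .\qquad\square$$

**Proposition 4.** *Let $N\ge1$ and $0\le\beta\in L^1(\mathbb R)$. Let $\alpha\in L^6(\mathbb R)$ be positive with $\log\alpha$ 1-Lipschitz. Suppose that $z:\mathbb R\to\mathbb R^2$ satisfies $\|z\|_{H^2(n-1,n+1)}\le\alpha(n)$ for all $n\in\mathbb Z$. Then there are a separable Hilbert space $\mathcal K$ and a $C^1$ curve $v=(z,\tilde v):[0,N]\to\mathbb R^2\times\mathcal K$ of constant norm such that*

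$$(\partial_s+\partial_t)\langle v(s),v(t)\rangle\ge(t-s)\int_s^t\beta,\qquad |\dot v|^2+N^{-2}|v|^2\le C\big(\|\alpha\|_6^2+\|\beta\|_1\big).$$

**Proof.** By homogeneity assume $\|\alpha\|_6=1$. Then $\alpha_n:=\alpha(n)\le C$. Take $\chi\in C_c^\infty(-1,1)$ whose integer translates sum to $1$, and set $z_n=\chi(\cdot-n)z$ for $0\le n\le N+1$. We have $\sum z_n=z$ on $[0,N]$ and $\|z_n\|_{H^2}+\|z_n\|_{C^1}\le C\alpha_n$.

Call a pair $(m,n)$ *near* if $|m-n|\le3$ or $\Theta(m,n)\le\alpha_m\alpha_n$, and *far* otherwise. Let $\Gamma(t)=(1+|t|)e^{-|t|}$. This is a $C^2$ function with Fourier transform $4(1+\xi^2)^{-2}$. We claim that, for a sufficiently large absolute constant $C_0$, the kernel

$$K(s,t)=C_0\Gamma(s-t)-\sum_{\rm near}z_m(s)\cdot z_n(t)$$

is positive semidefinite.

Let $\nu$ be a finitely supported real measure and put $x_n=\alpha_n^{-1}|\int z_n\,d\nu|$. The scalar function $\zeta=\sum_n\alpha_n^{-2}(\int z_n\,d\nu)\cdot z_n$ satisfies $\int\zeta\,d\nu=\sum x_n^2$. By bounded overlap, $\|\zeta\|_{H^2}^2\le C\sum x_n^2$. Hence

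$$\sum x_n^2\le C\|\nu\|_{H^{-2}}^2\le C\iint\Gamma(s-t)\,d\nu(s)\,d\nu(t).$$

By Lemma 3 and $\alpha_n\le C$, the integral of the near sum against $\nu\otimes\nu$ is at most $C\sum x_n^2$. This proves the claim.

Thus $K(s,t)=\langle v_1(s),v_1(t)\rangle$ for a curve $v_1$ in a separable Hilbert space. The curve is $C^1$ because $K$ is $C^1$ and $\partial_s\partial_tK$ is continuous. On $[0,N]^2$ the Gram kernel of $(z,v_1)$ is

$$P(s,t)=C_0\Gamma(s-t)+\sum_{\rm far}z_m(s)\cdot z_n(t).$$

The far sum vanishes near the diagonal, so $(z,v_1)$ has norm and speed equal to $\sqrt{C_0}$.

At a point with $s<t$, at most four far pairs contribute to $P$ or its derivatives. For each of them, $[s,t]\supset[m+1,n-1]$. Since $\log\alpha$ is 1-Lipschitz and $n-m\ge4$,

$$\alpha_m\alpha_n<\Theta(m,n)\le C(t-s)\int_s^t\alpha^6 .$$

Therefore $(\partial_s+\partial_t)P\ge-C_1(t-s)\int_s^t\alpha^6$ for an absolute constant $C_1$.

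We compensate for this defect by a decelerating motion on a circle. Let $\tilde\beta=\beta+C_1\alpha^6$ and $m_0=\int_0^N\tilde\beta$, and define

$$\vartheta(0)=0,\qquad\dot\vartheta(t)=\frac1{2N}\Big(1+\frac1{m_0}\int_t^N\tilde\beta\Big),\qquad v_2=N\sqrt{8m_0}\,(\cos\vartheta,\sin\vartheta).$$

Then $|\dot v_2|^2\le8m_0$. Since $\sin x\ge x/2$ on $[0,1]$, we have for $s<t$

$$(\partial_s+\partial_t)\langle v_2(s),v_2(t)\rangle=8m_0N^2\sin\big(\vartheta(t)-\vartheta(s)\big)\big(\dot\vartheta(s)-\dot\vartheta(t)\big)\ge(t-s)\int_s^t\tilde\beta .$$

The curve $v=(z,v_1,v_2)$ has all the required properties. □

## 4. Counterexamples

### 4.1. A trajectory with unbounded velocity

The counterexample in [4] tunes the parameter to a given rotation. Here the parameter is given and we tune the operator.

We work with the forcing $g=\varepsilon e^E$, which appears when $u$ is dilated by $e^E$ about a zero of $A$ (compare the dilated coordinates in [10]). A damped oscillator extracts the oscillation of $g$ at one time scale. To it we add an orbit from Proposition 4 whose first coordinate moves in phase with that oscillation. The forcing then does a large amount of work, which we store in a shift, as in dilation theory [11].

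We first select the scale. Let $0\le T_0<T_1<T_2$ and let $g:[0,T_2]\to[-1,1]$ be measurable. For $\tau>0$ put $N=T_2/\tau$ and define $f,F$ on $[0,N]$ by

$$\dot F=f,\qquad\dot f+2f+F=g(\tau t),\qquad f(0)=F(0)=0. \tag{10}$$

Thus $F=\kappa*g(\tau\,\cdot)$, where $\kappa(t)=te^{-t}\mathbf 1_{t>0}$. It follows that $|F|,|f|\le1$ and $|\dot f|\le4$. Set

$$J=[T_0/\tau,\ T_1/\tau],\qquad J'=[T_0/\tau+1,\ T_1/\tau-1].$$

**Lemma 5.** *If $g\notin V_{6/5}([T_0,T_1])$, then $\tau$ can be chosen so that $\|f\|_{L^{6/5}(J')}$ is arbitrarily large and*

$$\|f\|_{L^{6/5}(J')}\le4^8\,\|\dot f\|_{L^{6/5}(J')}.$$

**Proof.** Let $\tilde g=g\mathbf 1_{[T_0,T_1]}$, $\kappa_\tau=\tau^{-1}\kappa(\cdot/\tau)$ and $G_\tau=\kappa_\tau*\tilde g$. Write $\|\cdot\|$ for the norm of $L^{6/5}(-\infty,T_1)$. Convolution with $\kappa_\sigma$ is a contraction for this norm, and $\|G-\kappa_\sigma*G\|\le2\sigma\|G'\|$.

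Suppose that $\Phi(\tau)=\tau^{1/6}\|G_\tau'\|$ were bounded. The identity

$$G_\tau-G_{2\tau}=(G_\tau-\kappa_{2\tau}*G_\tau)-(G_{2\tau}-\kappa_\tau*G_{2\tau})$$

would give $\|G_\tau-G_{2\tau}\|=O(\tau^{5/6})$, and dyadic summation would give $\|\tilde g-G_h\|=O(h^{5/6})$. Then

$$\|\tilde g-\tilde g(\cdot-h)\|\le2\|\tilde g-G_h\|+h\|G_h'\|=O(h^{5/6}),$$

contrary to the hypothesis.

So $\Phi$ is unbounded, while $\Phi(\tau)\le(T_1/\tau)^{5/6}$. By nearly maximizing $\Phi$ on $[\tau_0,\infty)$ with $\tau_0$ small, we find $\tau$ with $\Phi(\tau)$ arbitrarily large and $\Phi(\sigma)\le2\Phi(\tau)$, where $\sigma=4^6\tau$. The last inequality says $\|G_\sigma'\|\le\frac12\|G_\tau'\|$. From

$$G_\tau'=(G_\tau'-\kappa_\sigma*G_\tau')+\kappa_\tau*G_\sigma'$$

we obtain $\|G_\tau'\|\le4^7\tau\|G_\tau''\|$. Hence $\tilde f(t)=\tau G_\tau'(\tau t)$ satisfies

$$\Phi(\tau)=\|\tilde f\|_{L^{6/5}(J)}\le4^7\|\tilde f'\|_{L^{6/5}(J)}.$$

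On $J$, both $f-\tilde f$ and its derivative are bounded by $C(1+r)e^{-r}$, where $r=t-T_0/\tau$. Replacing $\tilde f$ by $f$ and $J$ by $J'$ therefore changes the two norms by at most $C$. □

**Proposition 6.** *Let $0\le T_0<T_1<T_2$, and let $g$ be bounded and measurable on $[0,T_2]$ with $g\notin V_{6/5}([T_0,T_1])$. For each $\delta>0$ there are a separable Hilbert space, a vector $b$, a Lipschitz curve $w$ and a continuous curve $a$ on $[0,T_2]$ such that:*

(a) *$\dot w+a=gb$ almost everywhere;*

(b) *the set $\{(\lambda w(t),\lambda a(t)):\lambda\ge0,\ 0\le t\le T_2\}$ is monotone;*

(c) *$|b|\le\delta$, $|w(0)|\le\delta$, $|a|\le\delta$ on $[0,T_0]$, and $|a|\ge1/\delta$ on $[T_1,T_2]$.*

**Proof.** We may assume $|g|\le1$. Fix a large number $\ell$, and then choose $\tau$ by Lemma 5 so that

$$X:=\int_{J'}|\dot f|^{6/5}\ge\ell^3 .$$

Until the last step we use the rescaled time of (10).

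*The weight:* Put $e_\ell(t)=e^{-|t|/\ell}$ and define

$$\rho^2=(f^2+\dot f^2)\mathbf 1_{J'}+17\cdot\mathbf 1_{J\setminus J'},\qquad M=(e_\ell*\rho^2)^{1/2},\qquad\Sigma=\int_{\mathbb R}M^{6/5}.$$

The function $\log M$ is $1/(2\ell)$-Lipschitz, and $M^2\le34\ell$. On $J$ we have $f^2+\dot f^2\le\rho^2$, so the Sobolev inequality on unit intervals gives $|f|\le CM$ there. Let

$$\gamma(t)=\min\{1,\operatorname{dist}(t,\mathbb R\setminus J)\}\,M(t)^{-2/5},\qquad\psi=\gamma^2f .$$

Extended by zero outside $J$, the functions $\gamma f$ and $\psi$ are Lipschitz, and

$$|\psi|\le CM^{1/5},\qquad|\dot\psi|\le CM^{-4/5}\rho. \tag{11}$$

*The gain:* We claim that

$$\Sigma\ge\ell^3,\qquad\int_{J'}|(\gamma f)'|^2\ge c\,\ell^{-5/3}\Sigma. \tag{12}$$

Let $M_1^2=e_\ell*(\dot f^2\mathbf 1_{J'})$ and $\Sigma_1=\int M_1^{6/5}$. Jensen's inequality gives $\Sigma\ge\Sigma_1\ge(2\ell)^{3/5}X$, which proves the first assertion.

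Cover $J'$ by unit intervals $I\subset J'$ with bounded overlap. For each of them,

$$\int(e_\ell*\mathbf 1_I)^{3/5}\le C\ell,\qquad\sup_I|f|^{6/5}\le C\int_I\big(|f|^{6/5}+|\dot f|^{6/5}\big).$$

The first bound also holds for the two intervals of $J\setminus J'$. Subadditivity of $x\mapsto x^{3/5}$ and Lemma 5 then yield

$$\Sigma\le\Sigma_1+C\ell X\le C\ell^{2/5}\Sigma_1 .$$

Since $e_\ell*M^{-4/5}\le C\ell M^{-4/5}$, Fubini's theorem and Hölder's inequality give

$$C\ell\int_{J'}\gamma^2\dot f^2\ge\int_{\mathbb R}M^{-4/5}M_1^2\ge\Sigma_1^{5/3}\Sigma^{-2/3}\ge c\,\ell^{-2/3}\Sigma .$$

On the other hand, $\int_{J'}\dot\gamma^2f^2\le C\ell^{-2}\Sigma$. This proves (12) once $\ell$ exceeds an absolute constant.

*The error:* Let $\Omega$ be the set of points at distance at most $1$ from $J\setminus J'$. We claim that, for $0\le s<t\le N$,

$$|f(s)f(t)|\,(\gamma(s)-\gamma(t))^2\le(t-s)\int_s^t\beta,\qquad\text{where }\ \beta=C\ell^{-2}M^{6/5}+C\ell\,\mathbf 1_\Omega. \tag{13}$$

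Write $h=t-s$. Suppose first that $[s,t]\subset J'$, and let $M_+=\max\{M(s),M(t)\}$. We have

$$|\gamma(s)-\gamma(t)|\le\min\{1,h/\ell\}\max\{\gamma(s),\gamma(t)\}.$$

So the left side of (13) is at most $C\ell^{-2}h\min\{h,\ell\}M_+^{6/5}$. This suffices, because $\int_s^tM^{6/5}\ge c\min\{h,\ell\}M_+^{6/5}$.

If $[s,t]$ misses $J$, the left side vanishes. In the remaining case $[s,t]$ meets $J\setminus J'$. If $h\le1$, then $[s,t]\subset\Omega$, where $M\ge1$ and $|\dot\gamma|\le2$, so the left side is at most $4h^2$. If $h>1$, then $[s,t]\cap\Omega$ has length at least $1$, and the left side is at most $|\psi(s)|+|\psi(t)|\le C\ell$. This proves (13).

*The trajectory:* Define

$$Y(t)=-\int_0^\infty\kappa(r)\psi(t+r)\,dr,\qquad y(t)=\dot Y(t)=\int_0^\infty\kappa'(r)\psi(t+r)\,dr .$$

These functions satisfy

$$2y-\dot y-Y=\psi. \tag{14}$$

By (11) and the slow variation of $M$, we have $|Y|+|y|\le CM^{1/5}$. Also $\int_{n-1}^{n+1}\rho^2\le CM(n)^2$. Together with (11), equation (14) and its derivative give

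$$\|(y,Y)\|_{H^2(n-1,n+1)}\le CM(n)^{1/5}.$$

Apply Proposition 4 with $z=(y,Y)$, $\alpha=CM^{1/5}$ and the function $\beta$ of (13). Since $\Sigma\ge\ell^3$, the resulting curve $v=(y,Y,\tilde v)$ satisfies

$$|\dot v|^2+N^{-2}|v|^2\le C\big(\Sigma^{1/3}+\ell^{-2}\Sigma+\ell\big)\le C\ell^{-2}\Sigma. \tag{15}$$

Let $q(t)\in L^2(0,\infty)$ be the function $r\mapsto\sqrt2\,(\gamma f)(t-r)$. The curve $q$ is $C^1$, and

$$(\partial_s+\partial_t)\langle q(s),q(t)\rangle=2(\gamma f)(s)(\gamma f)(t),\qquad|\dot q(t)|^2=2\int_{-\infty}^t|(\gamma f)'|^2. \tag{16}$$

In $\mathbb R^2\times\mathcal K\times L^2(0,\infty)$ set

$$b=(1,0,0,0),\qquad w=(f+y,\ F+Y,\ \tilde v,\ q),\qquad a=(2f+F-\dot y,\ -f-y,\ -\dot{\tilde v},\ -\dot q).$$

Then $a$ is continuous, and $\dot w+a=g(\tau t)b$ by (10).

*Monotonicity:* Expanding the inner products and using (14) and (16), we find

$$\begin{aligned}\langle a(s),w(t)\rangle+\langle a(t),w(s)\rangle
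&=4f(s)f(t)+f(s)\psi(t)+f(t)\psi(s)\\
&\qquad-(\partial_s+\partial_t)\big[\langle v(s),v(t)\rangle+\langle q(s),q(t)\rangle\big]\\
&=4f(s)f(t)+f(s)f(t)(\gamma(s)-\gamma(t))^2-(\partial_s+\partial_t)\langle v(s),v(t)\rangle .\end{aligned}$$

By (13) and Proposition 4 this is at most $4f(s)f(t)$. Equality holds when $s=t$, because $|v|$ is constant. Hence, for $\lambda,\lambda'\ge0$,

$$\langle\lambda a(t)-\lambda'a(s),\ \lambda w(t)-\lambda'w(s)\rangle\ge2\big(\lambda f(t)-\lambda'f(s)\big)^2\ge0 .$$

*Rescaling:* Replace $w(t)$ by $\tau w(t/\tau)$ and $a(t)$ by $a(t/\tau)$. Now (a) and (b) hold. By (12), (15) and (16),

$$|b|+|w(0)|+\max_{[0,T_0]}|a|\le C(1+T_2)\,\ell^{-1}\Sigma^{1/2},\qquad\min_{[T_1,T_2]}|a|\ge c\,\ell^{-5/6}\Sigma^{1/2}.$$

Multiply $b$, $w$ and $a$ by $\ell^{11/12}\Sigma^{-1/2}$. This preserves (a) and (b), and gives (c) if $\ell$ was chosen large enough. □

A direct sum of these curves gives the necessary condition.

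**Theorem 7.** *Let $\varepsilon\ge0$ be bounded and measurable. In each of the following cases there are a maximal monotone operator $A$ on a separable Hilbert space, with $S\neq\emptyset$, and a point $x_0\in\operatorname{dom}A$ for which the stated conclusion holds.*

(i) *If $\varepsilon\notin V_{6/5}([0,T])$, then (D) has no strong solution. At every $t\ge T$, its weak solution is non-differentiable and lies outside $\operatorname{dom}A$.*

(ii) *If $\varepsilon\notin V_{6/5}(I_k)$ for some compact intervals $I_k\subset[k,\infty)$, $k\ge1$, then (D) has a locally Lipschitz strong solution such that, for each $k$, $|\dot u|\ge2^k-\|\varepsilon\|_\infty$ almost everywhere on an interval of length $k$ contained in $[k,\infty)$.*

**Proof.** For $k\ge1$, let $[T_0^k,T_1^k]$ be $[0,T]$ in case (i) and $I_k$ in case (ii). Put $T_2^k=T_1^k+k$. Since $e^{\pm E}$ are locally Lipschitz, $g=\varepsilon e^E$ does not belong to $V_{6/5}([T_0^k,T_1^k])$. Proposition 6, with $\delta=2^{-k}e^{-E(T_2^k)}$, provides $b_k,w_k,a_k$ in a space $\mathcal H_k$.

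The set

$$\{(\lambda w_k(t)-b_k,\ \lambda a_k(t)):\ 0\le\lambda\le1,\ 0\le t\le T_2^k\}$$

is monotone, has bounded range, and contains $(-b_k,0)$. Every monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain [3, Chapter II]. Applying this to the inverse, we extend the set to a maximal monotone operator $A_k$ with bounded range.

Let $u_k$ be the solution of (D) for $A_k$ that starts at $w_k(0)-b_k$. It is strong on $[0,\infty)$, and $|u_k|\le2^{1-k}$ by (3). On $[0,T_2^k]$, substitution and uniqueness show that

$$u_k=e^{-E}w_k-b_k,\qquad-\dot u_k-\varepsilon u_k=e^{-E}a_k. \tag{17}$$

On $\mathcal H=\bigoplus_k\mathcal H_k$, let $A$ consist of the pairs $(x,x')\in\mathcal H\times\mathcal H$ with $x_k'\in A_k(x_k)$ for all $k$. The resolvent of $A_k$ is nonexpansive and fixes $-b_k$. Hence $I+A$ is onto and $A$ is maximal monotone. Moreover $(-b_k)_k\in S$ and $x_0=(u_k(0))_k\in\operatorname{dom}A$.

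The components of the weak solution $u$ of (D) are weak solutions for the operators $A_k$, so $u=(u_k)_k$. From (17) and the continuity of $a_k$ we get

$$\liminf_{h\to0^+}\frac{|u(t+h)-u(t)|}h\ge2^k-\|\varepsilon\|_\infty\qquad(T_1^k\le t<T_2^k). \tag{18}$$

In case (i), this lower limit is infinite for every $t\ge T$. By (2), $u(t)\notin\operatorname{dom}A$ for all such $t$.

In case (ii), fix $T'>0$. For $k\ge T'$ we have $|\dot u_k|\le2^{-k}(1+2\|\varepsilon\|_\infty)$ a.e. on $[0,T']$. Each of the finitely many other components is Lipschitz there. Thus $u$ is locally Lipschitz, hence strong, and (18) gives the conclusion. □

**Remark.** The same direct sum, without the change of variables (17), applies to the additively forced inclusion $\dot u+A(u)\ni g(t)b$. If a bounded measurable $g$ yields strong solutions for all $\mathcal H$, $A$, $b$ and $u(0)\in\operatorname{dom}A$, then $g\in V_{6/5}(I)$ for every compact interval $I$.

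### 4.2. Comparison with affine operators

Call $A$ *affine* if $A=B(\cdot-\bar x)$, where $-B$ generates a linear contraction semigroup. Such operators show that our necessary condition is not sufficient. They cannot, however, detect the exponent $6/5$.

**Proposition 8.** *Each of the following properties holds for some continuous $\varepsilon>0$ with $\varepsilon(t)\to0$ and $\int_0^\infty\varepsilon=\infty$.*

(i) *We have $\varepsilon\in V_p(I)$ for all $I$ and all $p>1$, but (D) has no strong solution for some affine $A$ and some $x_0\in\operatorname{dom}A$.*

(ii) *We have $\varepsilon\notin V_p(I)$ for all $I$ and all $p<2$, but for every affine $A$ and every $x_0\in\operatorname{dom}A$, (D) has a strong solution with $|\dot u(t)|=O(1/t)$.*

**Proof.** In both cases we choose a continuous $g$ with $\frac12\le g\le\frac32$ and set $\varepsilon(t)=g(t)/(1+\int_0^tg)$. Then $\varepsilon e^E=g$, so $\varepsilon$ and $g$ belong to the same classes $V_p(I)$. For affine $A$, the function $w=e^E(u-\bar x)$ solves

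$$\dot w+Bw=-g\,\bar x. \tag{19}$$

(i) Take $g(t)=1+\frac1{12}\sum_{j\ge1}j^22^{-j}\cos(2^jt)$, which is Hölder continuous of every order below $1$. On $\ell^2(\mathbb C)$ let $(Bx)_j=\mathrm i\,2^jx_j$ and $x_0=\bar x=(1/j)_j$. By (19),

$$2^j|w_j(t)|=\frac{2^j}j\Big|\int_0^te^{\mathrm i2^js}g(s)\,ds\Big|=\frac{jt}{24}+O(1).$$

Hence $u(t)\notin\operatorname{dom}A$ for every $t>0$.

(ii) With $L_j$ as in Theorem 2, take

$$g(t)=1+\sum_{i\ge0}2^{-i}\sum_{j\ge1}L_j^{-3/2}(\log L_j)^{-2}\,\omega_{L_j}(t-i).$$

The argument for Theorem 2(ii) applies with $h_j^{1/2}$ in place of $h_j^{5/6}$, and gives $g\notin V_p(I)$ for $p<2$.

Expanding the square and using (4) with $L^3$ in place of $L$, we see that

$$\Big|\sum_{0\le n<n_0}e^{\mathrm i(\pm\pi\sqrt2n^2+\theta n)}\Big|^2\le CL^3\log L\qquad(n_0\le L^3,\ \theta\in\mathbb R).$$

Consequently $|\int_0^te^{\mathrm i\xi s}\dot\omega_L(s)\,ds|\le CL^{3/2}\sqrt{\log L}$ for all $t$ and $\xi$. When the sum over $j$ is truncated, we therefore have $|\int_0^te^{\mathrm i\xi s}\dot g(s)\,ds|\le C$, and (19) gives

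$$\dot w(t)=e^{-tB}\dot w(0)-\int_0^t\dot g(s)\,e^{-(t-s)B}\bar x\,ds .$$

After complexification, a contraction semigroup is the compression of a unitary group [11]. The spectral theorem then yields $|\dot w(t)|\le|\dot w(0)|+C|\bar x|$, uniformly in the truncation. In the limit $w$ is Lipschitz, so $u$ is strong and $\dot u=e^{-E}\dot w-\varepsilon(u-\bar x)=O(1/t)$. □

**Remark.** Both parts of Theorem 7 apply to the parameter in Proposition 8(ii). For this parameter, strong solutions exist for all affine operators, for all subdifferentials and in every finite dimension. Yet the existence hypothesis of [4] fails for one maximal monotone operator, and the conclusion of [4, Lemma 8] fails for another.
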